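# Transfer Learning in High-dimensional Ising Models with Dense Random Contrasts

Claude

*Autonomous unpublished manuscript*

## Abstract

Transfer learning theory for Ising models assumes that useful sources are close to the target in $\ell_1$ norm. We study sources obtained by randomly perturbing every interaction of a sparse target on $p$ nodes. Their $\ell_1$ distance from the target can be of order $\sqrt p$, and they can be low-temperature spin glasses. Pooling such sources can create false edges, but convex estimators that normalize each source separately recover the target at every temperature. For sign-symmetric perturbations of unknown law, entrywise accuracy $\varepsilon$ takes order $\varepsilon^{-2}\log p$ sources and order $\log(1/\varepsilon)$ observations per source, and both orders are sharp. For Gaussian perturbations of variance $O(1/p)$, $S$ sources of size $n$ are worth $S\min(n,p)$ target observations, up to a subpolynomial factor. No incoherence, restricted eigenvalue or Hessian comparability condition is assumed.

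## 1. Introduction

Estimating a bounded-degree Ising model on $p$ nodes to entrywise accuracy $\varepsilon$ takes order $\varepsilon^{-2}\log p$ observations (Santhanam and Wainwright, 2012; Vuffray et al., 2016). When the target sample is smaller than this, one would like to borrow from related populations. Kim and Park (2026) proposed Trans-Ising for this purpose. It fits nodewise logistic lassos to pooled data and corrects them on the target sample, of size $n_0$. Their guarantees require the rowwise $\ell_1$ distance between sources and target to be $O(\sqrt{\log p/n_0})$. Their selection theorem requires edges of order at least $\sqrt{\log p/n_0}$, the same order as without transfer.

Their simulations suggest that much more is possible. There, informative sources are generated by adding $N(0,\sigma^2)$ noise to every interaction, with $p=200$ and $\sigma$ up to $0.2$. The $\ell_1$ distance is then about $32$. The noise is a Sherrington–Kirkpatrick (SK) interaction at inverse temperature $\sigma\sqrt p\approx2.8$, well beyond the critical value $1$. They nevertheless report gains from transfer.

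Two difficulties arise in this regime. First, centered perturbations do not cancel under pooling, because each source has its own partition function. Second, each source has order $p^2$ nuisance parameters and may supply very few observations. In this article, we determine how much such sources reveal about the target.

**Contributions.** Suppose there are $S$ sources with $n$ observations each. In this summary the degree, the interaction strength and the temperature are arbitrary constants, and the target sample is too small to suffice alone.

- **Sharp Sample Sizes for Symmetric Contrasts:** For sign-symmetric contrasts with bounded row variance, accuracy $\varepsilon$ is attainable if and only if $S\gtrsim\varepsilon^{-2}\log p$ and $n\gtrsim\log(1/\varepsilon)$ (Theorems 1 and 3). In particular, $O(\log p)$ source observations in total recover a graph whose edges have constant strength.
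- **Effective Sample Size of Spin-Glass Sources:** For Gaussian contrasts of variance $O(1/p)$, the effective sample size is $S\min(n,p)$, up to a subpolynomial factor (Theorems 2 and 3). The error can thus be far below both $n^{-1/2}$ and the size of one contrast entry.
- **Negative Transfer from Centered Sources:** Below the critical temperature, the pooled distribution can be exactly an Ising model with the wrong graph (Theorem 4). Source labels are then indispensable.

**Notation.** Let $V=\{1,\dots,p\}$ with $p\ge3$. Interaction matrices are symmetric with zero diagonal. The target matrix is $\theta^*$, and $\theta^*_{\setminus j}$ is its $j$th row without the diagonal entry. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{\max}$ for the largest absolute entry, $\mathbf e_l$ for a coordinate vector, and $x_\pm=\max(\pm x,0)$.

**Organization.** Section 2 gives background, Section 3 the estimators, and Section 4 the main results. Section 5 discusses limitations. The Appendix contains the assumptions, lemmas and proofs.

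## 2. Background

### 2.1 Related Work

Transfer under small $\ell_1$ contrasts was developed by Li et al. (2022a) and Tian and Feng (2023), and carried to Ising models by Kim and Park (2026). He et al. (2024) exploit cancellation among the contrasts in linear regression. The closest model to ours is that of Xie and Honorio (2024), who pool randomly perturbed Ising tasks. Their perturbations are confined to the common sparse support, and they assume both incoherence and that the expected pooled score nearly vanishes.

Gaitonde and Mossel (2024) and Chandrasekaran and Klivans (2024) learn a single SK model from polynomially many observations, the latter at every fixed temperature. Estimators for high-dimensional linear mixed models (Li et al., 2022b; Yue et al., 2024) rely on linearity, under which centered random effects leave the score unbiased.

Several ingredients below are borrowed. Our first loss is a bias-corrected version of the logarithmic interaction screening objective of Lokhov et al. (2018). Our second combines lasso and ridge penalties, as in Chernozhukov et al. (2017). Its analysis uses the Poisson process behind the Gumbel-max trick (Maddison et al., 2014). Lemma 1 follows the one-row argument of Chandrasekaran and Klivans, and Lemma 2 is a variant of the cone argument of Negahban et al. (2012). Theorem 3(b) uses moment matching, as in Lepski et al. (1999).

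### 2.2 Transfer Learning

The target has degree at most $d$ and rowwise $\ell_1$ norm at most $M$. Source $s$ has interaction matrix
$$w^{(s)}=\theta^*+\Delta^{(s)},\qquad s=1,\dots,S,$$
where the contrasts $\Delta^{(s)}$ are independent and unobserved. We consider two classes.

- *Symmetric contrasts* have independent fair signs given their magnitudes, and each row has expected squared norm at most $\beta^2$. They may be dense, sparse or heavy-tailed, and may reverse true edges.
- *Spin-glass contrasts* have independent centered Gaussian entries with unknown variances at most $\beta^2/p$. They form a subclass of the symmetric contrasts. The informative sources in Kim and Park's simulations have $\beta=\sigma\sqrt p$.

### 2.3 Ising Models

The Ising model with matrix $w$ is $P_w(x)\propto\exp(\sum_{j<k}w_{jk}x_jx_k)$ on $\{-1,1\}^p$. Fix a node $j$ and a source, and put
$$\theta=\theta^*_{\setminus j},\qquad g=\Delta_{\setminus j},\qquad z=x_jx_{\setminus j}.$$
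Let $\mu$ be the source's Ising model with node $j$ deleted, and let $\langle\cdot\rangle$ denote its expectation. The measure $\mu$ is even and does not involve $g$. Given $\Delta$, the vector $z$ has law
$$\mu(z)\,e^{(\theta+g)\cdot z}/Z_j,\qquad Z_j=\langle e^{(\theta+g)\cdot z}\rangle. \tag{1}$$
Consequently
$$\frac{\mathbb E[z\,e^{-\theta\cdot z}\mid\Delta]}{\mathbb E[e^{-\theta\cdot z}\mid\Delta]}=\frac{\langle z\sinh(g\cdot z)\rangle}{\langle\cosh(g\cdot z)\rangle}. \tag{2}$$
The right side is odd in $g$, so it has mean zero at every temperature. The numerator on the left need not have mean zero, because it contains $1/Z_j$. This is why each source must be normalized separately.

## 3. Methodology

Both estimators assign a convex loss $F_s$ to each source and solve, for each node $j$,
$$\hat\theta_{\setminus j}\in\operatorname*{argmin}_{\|u\|_1\le M}\Big\{\frac1S\sum_{s=1}^SF_s(u)+\lambda\|u\|_1\Big\}. \tag{3}$$
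Below, $z_1,\dots,z_n$ are the signed observations of source $s$ at node $j$. No target data are needed. If available, they can be cut into blocks and used as sources with zero contrast.

### 3.1 Algorithm for Symmetric Contrasts

**Removing the Bias of the Ratio.** Replacing the expectations in (2) by sample means generally leaves a bias of order $1/n$, which does not shrink with $S$. Instead, put $r_i(u)=e^{-M-u\cdot z_i}\in[e^{-2M},1]$ and
$$\ell_s(u)=\int_0^1\Big\{1-\prod_{i=1}^n\big(1-t\,r_i(u)\big)\Big\}\frac{dt}t. \tag{4}$$
The integrand is a polynomial in $t$, so the loss is explicit. Lemma 3 shows that it is convex and that the bias of its gradient is exponentially small in $n$.

> **Algorithm 1.** For each node, solve (3) with $F_s=\ell_s$. Return the matrix $\hat\theta$ that averages the two estimates of each pair.

### 3.2 Algorithm for Spin-Glass Contrasts

**Source-Specific Correction.** At low temperature the quantity (2) can fluctuate by a constant from source to source, however large $n$ is. We reduce this fluctuation with a dense, ridge-penalized correction $v$ for each source.

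Draw $N_s\sim\mathrm{Poisson}(n/2)$ and keep the first $\min(N_s,n)$ observations. Attach independent $\mathrm{Exp}(1)$ marks $\xi_i$ to them. For parameters $T,\eta>0$, define
$$\Phi_s(u)=\min_{v\in\mathbb R^{p-1},\,c\in\mathbb R}\Big\{c+\frac1{2T}\sum_i\big(\xi_i-c-(u+v)\cdot z_i\big)_+^2+\frac p{2\eta T}\|v\|^2\Big\}, \tag{5}$$
with $\Phi_s=0$ if $N_s=0$.

**Role of the Marks.** The marks turn the exponential tilt in (1) into a shift of a Poisson process that is independent of $g$. The intercept $c$ absorbs the partition function. The correction $v$ is not required to estimate $g$. Its purpose is to make the score insensitive to $g$.

> **Algorithm 2.** Subsample and mark each source. For each node, solve the convex quadratic program (3) with $F_s=\Phi_s$. Symmetrize as in Algorithm 1.

## 4. Theoretical Analysis

**Assumptions and Lemmas.** Appendix S.1 states the model of Section 2.2 formally. Assumption 1 covers the target and the sampling, Assumption 2 symmetric contrasts, and Assumption 3 spin-glass contrasts. Probabilities include the randomness of the contrasts.

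### 4.1 Rates and Selection Consistency

**Theorem 1 (Symmetric contrasts).** *Suppose Assumptions 1 and 2 hold. Let $\varepsilon\in(0,1]$ and $\Gamma=10^4\,d\,e^{8M+2\beta^2}$. If*
$$S\ge\frac{\Gamma^2\log p}{\varepsilon^2},\qquad n\ge e^{2M}\log\frac\Gamma\varepsilon,$$
*then Algorithm 1 with $\lambda=14\varepsilon/\Gamma$ satisfies $\|\hat\theta-\theta^*\|_{\max}\le\varepsilon$ with probability at least $1-p^{-5}$. This remains true if a fixed unknown set of at most $\varepsilon S/\Gamma$ sources is replaced by arbitrary binary data.*

For the second result, let $C$ be a sufficiently large absolute constant and put
$$\Lambda(x)=\exp\big\{C\big(M+\beta^2+(1+\beta)\sqrt{\log x}\,\big)\big\}.$$

**Theorem 2 (Spin-glass contrasts).** *Suppose Assumptions 1 and 3 hold, and let $\varepsilon\in(0,1]$. Put $\Lambda=\Lambda(2d/\varepsilon)$ if $S\ge\Lambda(2d/\varepsilon)\,d\log p/\varepsilon$, and $\Lambda=\Lambda(p/\varepsilon)$ otherwise. Suppose*
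$$\min(n,p)\ge\Lambda\Big(1+\frac{d^2\log p}{S\varepsilon^2}\Big).$$
*Write $\Lambda=e^{37L}$ and choose*
$$T=e^{30L}\Big(1+\frac{d^2\log p}{S\varepsilon^2}\Big),\qquad\eta=L^{-2},\qquad\lambda=\frac{6\varepsilon e^{-10L}}d.$$
*Then Algorithm 2 satisfies $\|\hat\theta-\theta^*\|_{\max}\le\varepsilon$ with probability at least $1-p^{-5}$.*

**Corollary 1 (Graph recovery).** *Under either theorem, suppose that every nonzero target interaction exceeds $2\varepsilon$ in absolute value. Then thresholding $\hat\theta$ at $\varepsilon$ recovers the signed target graph with probability at least $1-p^{-5}$.*

The corollary is immediate from the entrywise bound. Its signal requirement does not involve $n_0$.

### 4.2 Lower Bounds

**Theorem 3 (Necessary sample sizes).** *Let $d\ge2$, $M,\beta>0$ and $0<\varepsilon\le\min(1,M/6)$, and let $p$ exceed an absolute constant. Put $N_*=\log p/(40\varepsilon^2)$ and suppose $n_0\le N_*$. There is $c_1=c_1(M,\beta)>0$ such that, in each case below, every estimator has $\|\hat\theta-\theta^*\|_{\max}>\varepsilon$ with probability at least $1/2$ on some instance of the stated class:*

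*(a) symmetric contrasts, if $S\le\beta^2N_*$, whatever $n$ is;*

*(b) symmetric contrasts, if $n\le c_1\log(1/\varepsilon)$, whatever $S$ is;*

*(c) spin-glass contrasts, if $S\min(n,p/\beta^2)\le N_*$.*

*In the same cases, every graph estimator errs with probability at least $1/2$ on some instance whose nonzero target interactions are at least $3\varepsilon$.*

**Comparison of the bounds.** Fix $d$, $M$ and $\beta$. Parts (a) and (b) match the two requirements of Theorem 1 up to constants. Thus more sources cannot compensate for sources that are too small, nor the reverse.

Part (c) matches Theorem 2 up to the factor $\Lambda$ once $\min(n,p)\ge2\Lambda$. This factor is $\varepsilon^{-o(1)}$ with many sources, and is always $(p/\varepsilon)^{o(1)}$. For example, if $S\le p^{O(1)}$, $n\ge p^{\Omega(1)}$ and $n_0=0$, the minimax entrywise error is
$$\frac{p^{o(1)}}{\sqrt{S\min(n,p)}}.$$

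### 4.3 Negative Transfer under Pooling

**Theorem 4 (Pooling creates false edges).** *Let $\beta>1$, $d\ge2$ and $M>0$. There is $\alpha_0>0$ such that the following holds for all large $p$. There are a target $\theta^*$, a spin-glass contrast law, and a matrix $\theta'$ obeying the same degree and $\ell_1$ bounds, such that*
$$\mathbb E_\Delta P_{\theta^*+\Delta}=P_{\theta'},\qquad\theta^*_{13}=0,\qquad\theta'_{13}\le-\alpha_0 .$$

The population pseudolikelihood of the pooled sources is therefore minimized at $\theta'$. The same false edge appears under any population criterion that depends only on the pooled source distribution and is correct for genuine Ising models.

## 5. Discussion

A source need not be close to the target in $\ell_1$ norm to be useful. With centered contrasts, what matters is the number of sources and, for diffuse contrasts, their total size.

Three limitations remain. We do not know whether the factor $\Lambda$ in Theorem 2 can be removed. The tuning uses upper bounds on $d$, $M$ and $\beta$, and the constants are not meant for practice. Finally, Theorem 1 tolerates only a small fraction of irrelevant sources, so we have not solved the screening problem when most sources are irrelevant.

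## References

- Bobkov, S. and Ledoux, M. (1997). Poincaré's inequalities and Talagrand's concentration phenomenon for the exponential distribution. *Probab. Theory Related Fields* 107.
- Chandrasekaran, G. and Klivans, A. (2024). Learning the Sherrington–Kirkpatrick model even at low temperature. arXiv:2411.11174.
- Chernozhukov, V., Hansen, C. and Liao, Y. (2017). A lava attack on the recovery of sums of dense and sparse signals. *Ann. Statist.* 45.
- Comets, F. (1996). A spherical bound for the Sherrington–Kirkpatrick model. *Astérisque* 236.
- Gaitonde, J. and Mossel, E. (2024). A unified approach to learning Ising models: beyond independence and bounded width. arXiv:2311.09197.
- He, Z., Sun, Y., Liu, J. and Li, R. (2024). TransFusion: covariate-shift robust transfer learning for high-dimensional regression. arXiv:2404.01153.
- Kim, J. and Park, S. (2026). Transfer learning in high-dimensional Ising models. arXiv:2607.03005.
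- Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process.* Cambridge University Press.
- Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.
- Li, S., Cai, T. T. and Li, H. (2022a). Transfer learning for high-dimensional linear regression: prediction, estimation, and minimax optimality. arXiv:2006.10593.
- Li, S., Cai, T. T. and Li, H. (2022b). Inference for high-dimensional linear mixed-effects models: a quasi-likelihood approach. arXiv:1907.06116.
- Lokhov, A., Vuffray, M., Misra, S. and Chertkov, M. (2018). Optimal structure and parameter learning of Ising models. *Science Advances* 4.
- Maddison, C., Tarlow, D. and Minka, T. (2014). A* sampling. *NeurIPS.*
- Negahban, S., Ravikumar, P., Wainwright, M. and Yu, B. (2012). A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. *Statist. Sci.* 27.
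- Santhanam, N. and Wainwright, M. (2012). Information-theoretic limits of selecting binary graphical models in high dimensions. *IEEE Trans. Inform. Theory* 58.
- Tian, Y. and Feng, Y. (2023). Transfer learning under high-dimensional generalized linear models. *J. Amer. Statist. Assoc.* 118.
- Vuffray, M., Misra, S., Lokhov, A. and Chertkov, M. (2016). Interaction screening: efficient and sample-optimal learning of Ising models. *NeurIPS.*
- Xie, H. and Honorio, J. (2024). Meta learning for high-dimensional Ising model selection using $\ell_1$-regularized logistic regression. arXiv:2208.09539.
- Yue, K., Lila, E. and Shojaie, A. (2024). Inference for heterogeneous graphical models using doubly high-dimensional linear-mixed models. arXiv:2403.10034.

# APPENDIX

## S.1 Technical Assumptions for Section 4

**Assumption 1 (Sparse target and independent sources).** Each row of $\theta^*$ has at most $d$ nonzero entries, where $1\le d<p$, and has $\ell_1$ norm at most $M$. The contrasts are independent across sources, and their laws may differ. Given the contrasts, all observations are independent, with $n$ from each $P_{\theta^*+\Delta^{(s)}}$ and $n_0\ge0$ from $P_{\theta^*}$.

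**Assumption 2 (Symmetric contrasts).** The law of $(\Delta^{(s)}_{jk})_{j<k}$ is invariant under changing the sign of any one coordinate. Moreover, $\sum_k\mathbb E(\Delta^{(s)}_{jk})^2\le\beta^2$ for all $j$ and $s$.

**Assumption 3 (Spin-glass contrasts).** The entries $(\Delta^{(s)}_{jk})_{j<k}$ are independent centered Gaussians with variances at most $\beta^2/p$.

## S.2 Lemmas for Section 4

Throughout, the node $j$ is fixed, $B=1+2\beta^2$, and
$$D_F(a)=F(\theta+a)-F(\theta)-\nabla F(\theta)\cdot a.$$
The vector $a$ ranges over $\{a:\|\theta+a\|_1\le M\}$.

**Lemma 1 (Deleting one node).** *Formula (1) holds, and $\nu_j:=\mathbb E_{P_w}\mathrm{Var}(x_j\mid x_{\setminus j})\ge Z_j^{-2}$. Under Assumptions 1 and 2, $\mathbb E\nu_j\ge e^{-2M-\beta^2}$. Under Assumptions 1 and 3, $\mathbb P(Z_j>e^{M+L})\le e^{-L^2/(2B)}$ for $L\ge B$. The same statements hold for the Ising model of any principal submatrix of $w$.*

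**Lemma 2 (Lasso error).** *Let $F=S^{-1}\sum_sF_s$ be convex and differentiable, with $\|\nabla F(\theta)\|_\infty\le\lambda/2$. Let $\gamma>0$ and $\kappa,\varepsilon\in(0,1]$. Suppose that for every $l\ne j$ there are a vector $\bar W_l$ and a number $\bar\kappa_l\ge\kappa$ such that*
$$\|\bar W_l-\bar\kappa_l\mathbf e_l\|_\infty\le\frac\kappa{8d},\qquad D_F(a)\ge\gamma\,(t\,a\cdot\bar W_l-5t^2)\quad\text{for all }a\text{ and }|t|\le1.$$
*If $0<\lambda\le\gamma\kappa^2\varepsilon/(150d)$, then every solution of (3) satisfies $\|\hat\theta_{\setminus j}-\theta\|_\infty\le\varepsilon$.*

**Lemma 3 (Score and curvature of the first loss).** *Let $n\ge2$. For any binary data and $\|u\|_1\le M$, we have $\|\nabla\ell_s(u)\|_\infty\le1$ and*
$$\nabla^2\ell_s(u)\succeq\frac{e^{-4M}}{n(n-1)}\sum_{i<k}(z_i-z_k)(z_i-z_k)^\top.$$
*Under Assumptions 1 and 2, $\|\mathbb E\nabla\ell_s(\theta)\|_\infty\le\exp(-ne^{-2M})$.*

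The next lemma is deterministic. For a nonempty finite family of labels $z_i\in\{-1,1\}^{p-1}$ and offsets $y_i\in\mathbb R$, let $\mathbf Z$ have rows $z_i^\top$, and set
$$\mathcal V(y)=\min_{v,c}\Big\{Tc+\frac12\sum_i(y_i-c-v\cdot z_i)_+^2+\frac p{2\eta}\|v\|^2\Big\}.$$
At the minimizer, call $\omega_i=(y_i-c-v\cdot z_i)_+$ the *weight* of point $i$. Call the point *active* if $\omega_i>0$. Put $\|\alpha\|_Q^2=\|\alpha\|^2+(\eta/p)\|\mathbf Z^\top\alpha\|^2$.

**Lemma 4 (Stability of the correction).** *Let $\eta\le1/16$. The minimizer is unique and is characterized by*
$$\textstyle\sum_i\omega_i=T,\qquad v=(\eta/p)\,\mathbf Z^\top\omega. \tag{6}$$
*Moreover $\nabla\mathcal V(y)=\omega$, and the following hold for every $z\in\{-1,1\}^{p-1}$.*

*(a) If $y'=y+b+\mathbf Zf$, then $\|\omega'-\omega\|_Q\le\|b\|+\sqrt{p/\eta}\,\|f\|$ and $|(v'-v)\cdot z|\le\sqrt\eta\,\|\omega'-\omega\|_Q$.*

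*(b) If there are at least two points and $v^{-i}$ is the solution with point $i$ deleted, then $|(v-v^{-i})\cdot z|\le\omega_i/2$.*

*(c) If $\alpha$ is supported on active points, $\sum_i\alpha_i=0$ and $\omega+\alpha\ge0$, then for all $b$,*
$$\mathcal V(y+b)-\mathcal V(y)-\omega\cdot b\ge\alpha\cdot b-\tfrac12\|\alpha\|_Q^2.$$

Since $T\Phi_s(u)=\mathcal V(\xi-\mathbf Zu)$, the loss $\Phi_s$ is convex and differentiable, and $\nabla\Phi_s=-\mathbf Z^\top\omega/T$ has entries in $[-1,1]$.

**Lemma 5 (Score and curvature of the second loss).** *Suppose Assumptions 1 and 3 hold. Let $L\ge L_0(M+B)$ for a sufficiently large absolute constant $L_0$. Let $\eta=L^{-2}$ and $e^{30L}\le T\le e^{-7L}\min(n,p)$. Put*
$$m=\lfloor Te^{-2L-5}/4\rfloor,\qquad\varsigma=e^{3L}/\sqrt T,\qquad q=Te^{-L^2/(5B)}.$$
*One source can be coupled with a vector $\tilde U\in[-1,1]^{p-1}$, vectors $W_l$ and numbers $\kappa_l\ge0$, for $l\ne j$, such that:*

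*(a) $\mathbb Ee^{t\tilde U_k}\le e^{\varsigma^2t^2}$ for all $k$ and $|t|\le1/\varsigma$.*

*(b) $\kappa_l$ is a function of $\mu$. Given $\mu$, the vector $W_l$ is a sum of $m$ independent vectors in $[-1,1]^{p-1}$, each with mean $\kappa_l\mathbf e_l/4$.*

*(c) For each $l$, with probability at least $1-q$, we have $\nabla\Phi_s(\theta)=-\tilde U$, $\kappa_l\ge e^{-3L}$, and*
$$T\,D_{\Phi_s}(a)\ge t\,a\cdot W_l-5mt^2\quad\text{for all }a\text{ and }|t|\le1.$$

## S.3 Additional Details

We use three standard facts.

**Concentration.** A vector $\xi$ of independent $\mathrm{Exp}(1)$ variables satisfies $\mathrm{Var}f\le4\,\mathbb E\|\nabla f\|^2$ (Bobkov and Ledoux, 1997). For centered $1$-Lipschitz $f$, applying this to $e^{tf/2}$ gives $\mathbb Ee^{tf}\le(\mathbb Ee^{tf/2})^2/(1-t^2)$. Iterating gives $\mathbb Ee^{tf}\le e^{3t^2}$ for $|t|\le1/2$.

Let $g$ be an independent centered Gaussian vector with covariance at most $(\beta^2/p)I$. Suppose that $f$ is centered and
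$$|f(\xi,g)-f(\xi',g')|\le K_1\|\xi-\xi'\|+K_2\sqrt p\,\|g-g'\|.$$
Conditioning on $g$ and then using Gaussian concentration yields
$$\mathbb Ee^{tf}\le\exp\{(3K_1^2+K_2^2\beta^2/2)\,t^2\},\qquad|t|\le1/(2K_1). \tag{7}$$

**Mecke's formula.** For a Poisson process $\Pi$ with intensity $\pi$ and any $f\ge0$,
$$\mathbb E\sum_{x\in\Pi}f(x,\Pi\setminus\{x\})=\int\mathbb Ef(x,\Pi)\,\pi(dx)$$
(Last and Penrose, 2017, Chapter 4).

**The SK transition.** For independent standard Gaussians $G_{ij}$, let
$$\mathcal F_k(b)=\frac1k\,\mathbb E\log\Big\{2^{-k}\sum_{x\in\{-1,1\}^k}\exp\Big(\frac b{\sqrt k}\sum_{i<j}G_{ij}x_ix_j\Big)\Big\}.$$
Then $\limsup_k\mathcal F_k(b)<b^2/4$ for every $b>1$ (Comets, 1996). Only Theorem 4 uses this fact.

## S.4 Proofs

### S.4.1 Proof of Lemma 1

The pair $(x_j,x_{\setminus j})$ has law $\mu(x_{\setminus j})\exp\{x_j(\theta+g)\cdot x_{\setminus j}\}/(2Z_j)$. Since $\mu$ is even, (1) follows, and $Z_j=\langle\cosh((\theta+g)\cdot z)\rangle$. By Jensen's inequality,
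$$\nu_j=\big\langle1/\cosh((\theta+g)\cdot z)\big\rangle\big/Z_j\ge Z_j^{-2}.$$

Under Assumption 2, the average of $Z_j$ over the signs of row $j$ is at most $e^M\prod_k\cosh g_k\le e^{M+\|g\|^2/2}$. Two more applications of Jensen's inequality give $\mathbb E\nu_j\ge\mathbb Ee^{-2M-\|g\|^2}\ge e^{-2M-\beta^2}$.

Under Assumption 3, $\mathbb EZ_j^k\le e^{kM+k^2\beta^2/2}$ for $k\ge1$. Apply Markov's inequality with $k=L/B$. Principal submatrices inherit every bound used here. ∎

### S.4.2 Proof of Lemma 2

Let $\mathcal N$ be the support of $\theta$, and let $a$ lie on the segment from $0$ to $\hat\theta_{\setminus j}-\theta$. By convexity, the penalized objective at $\theta+a$ is at most its value at $\theta$. Hence
$$0\le D_F(a)\le\tfrac32\lambda\|a_{\mathcal N}\|_1-\tfrac12\lambda\|a_{\mathcal N^c}\|_1,$$
and so $\|a\|_1\le4d\|a\|_\infty$.

If the conclusion fails, choose such an $a$ with $\|a\|_\infty=|a_l|=\varepsilon$. Then $\operatorname{sign}(a_l)\,a\cdot\bar W_l\ge\kappa\varepsilon/2$. Taking $t=\operatorname{sign}(a_l)\kappa\varepsilon/20$ gives $D_F(a)\ge\gamma\kappa^2\varepsilon^2/80$. But $D_F(a)\le\frac32\lambda d\varepsilon\le\gamma\kappa^2\varepsilon^2/100$, a contradiction. ∎

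### S.4.3 Proof of Lemma 3

Let $P_i(t)=\prod_{k\ne i}(1-tr_k)$, and let $P_{ik}(t)$ be the product omitting both $i$ and $k$. Put
$$\pi_i=r_i\int_0^1P_i\,dt,\qquad\pi_{ik}=r_ir_k\int_0^1tP_{ik}\,dt.$$
Then $\nabla\ell_s=-\sum_i\pi_iz_i$ and $\sum_i\pi_i=1-\prod_i(1-r_i)\le1$, which bounds the gradient. Next,
$$\nabla^2\ell_s=\sum_i\pi_iz_iz_i^\top-\sum_{i\ne k}\pi_{ik}z_iz_k^\top.$$
Integration by parts gives $\sum_{k\ne i}\pi_{ik}=-r_i\int_0^1tP_i'\,dt=\pi_i-r_iP_i(1)\le\pi_i$. The Hessian therefore dominates $\sum_{i<k}\pi_{ik}(z_i-z_k)(z_i-z_k)^\top$. Also
$$\pi_{ik}\ge e^{-4M}\int_0^1t(1-t)^{n-2}dt=\frac{e^{-4M}}{n(n-1)}.$$

Finally, let $\rho=\mathbb E[r_1(\theta)\mid\Delta]\ge e^{-2M}$. By conditional independence,
$$\mathbb E[\nabla\ell_s(\theta)\mid\Delta]=-\frac{\mathbb E[r_1z_1\mid\Delta]}\rho\,\{1-(1-\rho)^n\}.$$
The ratio is (2), which has mean zero and entries in $[-1,1]$. Since $(1-\rho)^n\le\exp(-ne^{-2M})$, the last claim follows. ∎

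### S.4.4 Proof of Lemma 4

The objective is convex, differentiable and coercive, and (6) is its first-order condition. Let $H(\omega)=\omega\cdot y-\frac12\|\omega\|_Q^2$. Under (6), the derivative $\partial_iH=y_i-\omega_i-v\cdot z_i$ equals $c$ at active points and is at most $c$ elsewhere. Thus $\omega$ is the unique maximizer of $H$ on $\{\omega\ge0:\sum_i\omega_i=T\}$, and it determines $v$ and $c$. Substitution gives $H(\omega)=\mathcal V(y)$, so $\nabla\mathcal V=\omega$ by Danskin's theorem.

For $\alpha$ as in (c), we have $\nabla H(\omega)\cdot\alpha=0$, and hence
$$H(\omega+\alpha)=H(\omega)-\tfrac12\|\alpha\|_Q^2. \tag{8}$$

(a) Adding the optimality inequalities for $\omega$ and $\omega'$ gives $\|\omega'-\omega\|_Q^2\le(\omega'-\omega)\cdot(b+\mathbf Zf)$. Cauchy–Schwarz gives the first bound. By (6), $\|v'-v\|\le\sqrt{\eta/p}\,\|\omega'-\omega\|_Q$, which gives the second.

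(b) If $\omega_i=0$, deleting $i$ preserves (6). If $\omega_i=T$, use $|v\cdot z|\le\eta T$ and $|v^{-i}\cdot z|\le\eta T$. Otherwise there is another active point $k$. With $\alpha=\omega_i(\mathbf e_k-\mathbf e_i)$, the vector $\omega+\alpha$ is feasible for the reduced problem. Strong concavity and (8) give
$$\|\omega-\omega^{-i}\|_Q^2\le2\{H(\omega)-H(\omega^{-i})\}\le\|\alpha\|_Q^2\le(2+4\eta)\,\omega_i^2.$$
As in (a), $|(v-v^{-i})\cdot z|\le\sqrt{\eta(2+4\eta)}\,\omega_i\le\omega_i/2$.

(c) Use $\omega+\alpha$ as a feasible point in the maximization that gives $\mathcal V(y+b)$, and apply (8). ∎

### S.4.5 Proof of Lemma 5

Until the last paragraph, condition on $\mu$, which is independent of $g$. Numerical inequalities use that $L_0$ is large.

**Step 1: A Poisson process independent of $g$.** Let $\Pi=\{(z_i,h_i)\}$ be a Poisson process on $\{-1,1\}^{p-1}\times\mathbb R$ with intensity $T\mu(z)e^{-h}dh$, independent of $g$. Define
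$$\xi_i=h_i+(\theta+g)\cdot z_i+\log\frac n{2TZ_j},$$
and call point $i$ *visible* if $\xi_i>0$. Given $g$, the visible pairs $(z_i,\xi_i)$ form a Poisson process whose intensity is $n/2$ times the product of the law (1) and $\mathrm{Exp}(1)$. We may therefore take them, in random order and truncated to $n$ points, as the marked sample in (5). At $u=\theta$, their offsets $\xi_i-\theta\cdot z_i$ differ by a common constant from
$$y_i=h_i+g\cdot z_i.$$
A common constant affects neither $v$ nor $\omega$.

Let $(v,c,\omega)$ be the solution of Lemma 4 for all points of $\Pi$, visible or not, with offsets $y_i$. To see that this is well defined, consider a finite subfamily containing the highest point, at height $h_{\max}$. By (6), $|v\cdot z|\le T$ and $c\ge h_{\max}-\|g\|_1-2T$. Points below $h_{\max}-2\|g\|_1-3T$ are thus inactive, and adding them preserves (6). Only finitely many points lie above this level, and they determine the solution.

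Put $U=\mathbf Z^\top\omega/T$. If all active points are visible and at most $n$ points are visible, then the sample has the same weights as $\Pi$, and $\nabla\Phi_s(\theta)=-U$.

**Step 2: Concentration.** We approximate $\Pi$ by a finite model. For each label $z$, take $J$ points at heights $\log(T\mu(z)/J)+\xi_{z,k}$, where the $\xi_{z,k}$ are independent $\mathrm{Exp}(1)$ variables. Above any fixed height, this model converges to $\Pi$ in total variation as $J\to\infty$. By Step 1, the joint law of $g$, $v$, $U$ and the number of active points also converges in total variation.

In the finite model, let $\iota$ replace $g$ by $-g$ and exchange $\xi_{z,k}$ with $\xi_{-z,k}$. This is a measure-preserving isometry. Since $\mu$ is even, $\iota$ changes the signs of $v$ and $U$ and preserves the number of active points.

For fixed $z$, the variable $(g-v)\cdot z$ is therefore centered. By Lemma 4(a), it satisfies (7) with $K_1=1/L$ and $K_2=2$. Its moment generating function is thus at most $e^{Bt^2}$ for $|t|\le L/2$. Take $t=L/(2B)\ge4$ and let $J\to\infty$. For $\Pi$ we obtain
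$$\mathbb P\{|(g-v)\cdot z|>L+x\}\le2e^{-L^2/(4B)-4x},\qquad x\ge0. \tag{9}$$

Next let $\mathcal A$ be the event that at most $A=2Te^{4L+6}$ points are active. For two configurations of the finite model in $\mathcal A$, the difference $\omega-\omega'$ has at most $2A$ nonzero entries. Lemma 4(a) gives
$$|U_k-U_k'|\le\frac{\sqrt{2A}}T\big(\|\xi-\xi'\|+L\sqrt p\,\|g-g'\|\big).$$
Extend $U_k$ from $\mathcal A$ to a function $f_k$ with the same Lipschitz bound and values in $[-1,1]$, by McShane extension and truncation. Set $\tilde U_k=(f_k-f_k\circ\iota)/2$. Then $\tilde U$ is centered and equals $U$ on $\mathcal A$. Since $\sqrt{2A}/T=2e^{2L+3}/\sqrt T$, inequality (7) proves (a).

Fix $J$ large and couple the two models. The vector $U$ computed from $\Pi$ then equals $\tilde U$ on $\mathcal A$, outside an event of probability $e^{-L^2}$.

**Step 3: Locating the active points.** Consider the following events.

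- (E1) Every point satisfies $|(g-v^{-i})\cdot z_i|\le L+(h_i)_-/2$.
- (E2) At least $T/2$ points have $h_i\ge0$, at least $2m$ have $h_i\ge2L+5$, and at most $A$ have $h_i\ge-4L-6$. Also $\sum_i(h_i-2)_+<T/2$, and at most $n$ points are visible.
- (E3) $Z_j\le e^{M+L}$, and $g\cdot z_i\ge-L$ whenever $h_i\ge-4L-6$.

By Mecke's formula and (9), (E1) fails with probability at most
$$2Te^{-L^2/(4B)}\int_{\mathbb R}e^{-h-2h_-}dh=4Te^{-L^2/(4B)}.$$
Poisson tail bounds and the identity $\mathbb E\exp\{\frac12\sum_i(h_i-2)_+\}=\exp(Te^{-2})$ show that (E2) fails with probability at most $5e^{-L^2}$. By Lemma 1 and a first-moment bound, (E3) fails with probability at most $e^{-L^2/(2B)}+Te^{4L+6-L^2/B}$.

Assume that all three events hold. By Lemma 4(b),
$$|(g-v)\cdot z_i|\le L+(h_i)_-/2+\omega_i/2\quad\text{for all }i. \tag{10}$$
Since the weights sum to $T$, some point with $h_i\ge0$ has $\omega_i\le2$. For this point, $2\ge h_i+(g-v)\cdot z_i-c\ge-L-1-c$. Hence $c\ge-L-3$.

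For every active point, (10) gives
$$0<\omega_i\le2\{h_i+(h_i)_-/2+L-c\}. \tag{11}$$
Active points therefore have $h_i>-4L-6$, so $\mathcal A$ holds. By (E3), they also satisfy
$$\xi_i\ge\log\frac n{2T}-6L-2M-6>0,$$
so they are visible. This proves $\nabla\Phi_s(\theta)=-U$.

If $c\ge L+2$, then (11) would give $T\le2\sum_i(h_i-2)_+<T$. Thus $c<L+2$. For a point with $h_i\ge2L+5$, inequality (10) now gives $\omega_i\ge3-\omega_i/2$. In particular, the $2m$ highest points have weight at least $2$.

**Step 4: Curvature.** Number the points by decreasing height. Their labels are independent draws from $\mu$. Put
$$\psi(z)=z_l-\mathbb E_\mu[z_l\mid z_{\setminus l}],\qquad\kappa_l=\mathbb E_\mu\psi^2,$$
where $z_l$ is the $l$th coordinate of $z$. Then $|\psi|\le2$, $\mathbb E_\mu\psi=0$ and $\mathbb E_\mu[\psi(z)z]=\kappa_l\mathbf e_l$. For $k\le m$, define
$$\alpha_{2k-1}=-\alpha_{2k}=\{\psi(z_{2k-1})-\psi(z_{2k})\}/8,$$
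and set the other entries of $\alpha$ to zero. The vector
$$W_l=\mathbf Z^\top\alpha=\sum_{k\le m}\alpha_{2k-1}(z_{2k-1}-z_{2k})$$
satisfies (b).

By Hoeffding's lemma, each coordinate $X$ of $W_l-\mathbb EW_l$ has $\mathbb Ee^{X^2/(4m)}\le\sqrt2$. Jensen's inequality over the coordinates gives $\mathbb E\exp\{\|W_l-\mathbb EW_l\|^2/(4mp)\}\le\sqrt2$. Since $m\le p$, with probability at least $1-2e^{-L^2}$,
$$\|W_l\|\le m/4+2L\sqrt{mp}\le3L\sqrt{mp}.$$
On this event, $\|\alpha\|_Q^2\le m/2+9m\le10m$. By Step 3, Lemma 4(c) applies to the sample with weight perturbation $-t\alpha$ and $b=-\mathbf Za$. This gives the inequality in (c).

Finally, average over $\mu$. Lemma 1, applied to node $l$ of the model $\mu$, gives $\kappa_l\ge e^{-2M-2L}\ge e^{-3L}$ with probability at least $1-e^{-L^2/(2B)}$. The failure probabilities above sum to at most $q$. ∎

### S.4.6 Proof of Theorem 1

Put $\varphi=\varepsilon/\Gamma$, so that $S\varphi^2\ge\log p$ and $\exp(-ne^{-2M})\le\varphi$. Let $\mathcal I$ be the set of sources that were not replaced. By Lemma 3 and Hoeffding's inequality, each coordinate of $\nabla F(\theta)$ is at most $5\varphi+\varphi+\varphi=\lambda/2$ in absolute value, with probability at least $1-2p^{-12}$. The three terms come from fluctuation, bias and replaced sources.

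Fix $l\ne j$. For observation $i$ of source $s\in\mathcal I$, let $\psi_i=x_{ij}(x_{il}-\mathbb E[x_{il}\mid x_{i,\setminus l},\Delta^{(s)}])$. Define
$$W_{s,l}=\frac1{n(n-1)}\sum_{i<k}(\psi_i-\psi_k)(z_i-z_k)\in[-4,4]^{p-1}.$$
Its conditional mean is $\nu_l^{(s)}\mathbf e_l$. Since $|\psi_i-\psi_k|\le4$,
$$\{a\cdot(z_i-z_k)\}^2\ge2t(\psi_i-\psi_k)\,a\cdot(z_i-z_k)-16t^2.$$
Lemma 3 and Taylor's formula give $D_{\ell_s}(a)\ge e^{-4M}(t\,a\cdot W_{s,l}-4t^2)$. Replaced sources have $D_{\ell_s}\ge0$.

Let $\bar W_l=S^{-1}\sum_{s\in\mathcal I}W_{s,l}$. By Lemma 1, its mean is $\bar\kappa_l\mathbf e_l$ with $\bar\kappa_l\ge\kappa:=e^{-2M-\beta^2}/2$. Each coordinate deviates from its mean by at most $20\varphi\le\kappa/(8d)$, with probability at least $1-2p^{-12}$.

With $\gamma=e^{-4M}$, the choice of $\Gamma$ gives $\lambda\le\gamma\kappa^2\varepsilon/(150d)$. A union bound over at most $2p^3$ events and Lemma 2 bound the error of every row. Symmetrization preserves this bound. ∎

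### S.4.7 Proof of Theorem 2

For $C$ large, Lemma 5 applies. Fix $j$ and construct its coupling independently for each source. Put $\varphi=\varepsilon e^{-10L}/d$, so that $\lambda=6\varphi$. Call a source *$l$-good* if the event in Lemma 5(c) holds.

**Step 1: Few sources fail.** We claim that, for each $l$, at most $\varphi S$ sources are not $l$-good, with probability at least $1-p^{-12}$.

In the first case of the theorem, $T\le2e^{30L}d/\varepsilon$. For $C$ large,
$$q/\varphi\le\exp\{40L+2\log(2d/\varepsilon)-L^2/(5B)\}\le e^{-2}.$$
The binomial tail is at most $(eq/\varphi)^{\varphi S}\le e^{-\varphi S}$, and $\varphi S\ge e^{27L}\log p$.

In the second case, $T\le2e^{30L}p^3/\varepsilon^2$, and the same calculation gives $q/\varphi\le p^{-12}$. Markov's inequality proves the claim.

**Step 2: Score control.** Let $x=\varphi/\varsigma$. The choice of $T$ gives $Sx^2\ge e^{4L}\log p$. In both cases $S\ge e^{-2L}\log p$, so also $Sx\ge e^L\log p$. By Lemma 5(a) and Chernoff's bound,
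$$\mathbb P\Big\{\Big|\frac1S\sum_s\tilde U_{s,k}\Big|>\varphi\Big\}\le2e^{-S\min(x^2/4,\,x/2)}\le p^{-12}.$$
Each source that is not $l$-good changes this average by at most $2/S$ when $-\tilde U_s$ is replaced by its true gradient. Hence $\|\nabla F(\theta)\|_\infty\le3\varphi=\lambda/2$.

**Step 3: Curvature.** We have $m/T\ge e^{-3L}$, so $Sm\varphi^2\ge e^{7L}\log p$. Condition on the measures $\mu$ of all sources and apply Hoeffding's inequality. Each coordinate of $(Sm)^{-1}\sum_sW_{s,l}$ is within $\varphi$ of the corresponding coordinate of $\bar\kappa_l\mathbf e_l$, where $\bar\kappa_l=(4S)^{-1}\sum_s\kappa_{s,l}$, with probability at least $1-p^{-12}$.

Let $\bar W_l$ be $(Sm)^{-1}$ times the sum of $W_{s,l}$ over the $l$-good sources. By Step 1,
$$\bar\kappa_l\ge\kappa:=e^{-3L}/8,\qquad\|\bar W_l-\bar\kappa_l\mathbf e_l\|_\infty\le2\varphi\le\kappa/(8d).$$
The remaining sources have $D_{\Phi_s}\ge0$, so $D_F(a)\ge(m/T)(t\,a\cdot\bar W_l-5t^2)$.

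With $\gamma=m/T$, we have $\lambda\le\gamma\kappa^2\varepsilon/(150d)$. Lemma 2 and a union bound over nodes and coordinates finish the proof. ∎

### S.4.8 Proof of Theorem 3

In each case we construct $\lfloor p/3\rfloor$ targets $\theta^l$. Each adds a different edge of weight $3\varepsilon$ to a base matrix $\theta^0$. Each data law will be within Kullback–Leibler divergence $9\varepsilon^2N_*<\frac14\log p$ of a common law. Fano's inequality then proves both assertions.

Changing one interaction by $3\varepsilon$ costs divergence at most $9\varepsilon^2/2$ per observation, because the log-partition function has second derivative at most $1$ in that interaction. The target sample thus contributes at most $9\varepsilon^2N_*/2$. It remains to bound the contribution of the sources by the same amount.

**(a)** Take $\theta^0=0$ and disjoint added edges. Let the contrast be independent $N(0,\beta^2)$ on these edges and zero elsewhere. Even if $w^{(s)}$ is revealed, a source contributes only $9\varepsilon^2/(2\beta^2)$.

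**(c)** Use the same targets, with all contrast entries $N(0,\beta^2/p)$. Revealing $w^{(s)}$ bounds the contribution of a source by $9\varepsilon^2p/(2\beta^2)$. Revealing $\Delta^{(s)}$ instead bounds it by $9\varepsilon^2n/2$.

**(b)** Let $\theta^0$ consist of disjoint three-node paths with weights $M/2$, and let $\theta^l$ join the endpoints of path $l$. The contrasts will be independent across paths and supported on the endpoint pairs.

Consider one path $1$–$2$–$3$ with contrast $\delta$ on $\{1,3\}$. Define $b>0$ by $\tanh b=\tanh^2(M/2)$. The pair $(x_1,x_3)$ is an Ising model with interaction $t=b+\theta_{13}+\delta$, and the conditional law of $x_2$ does not depend on $t$. The law of $n$ observations thus depends only on the first $n$ moments of $\tanh t$, or equivalently those of
$$y(t)=\frac{\cosh(t-2b)}{\cosh t}=\cosh2b-\sinh2b\,\tanh t.$$

Note that $y(b-\delta)=1/y(b+\delta)$. Hence $\zeta(\delta)=\frac12\{y(b+\delta)+y(b-\delta)\}$ is even and strictly increasing in $|\delta|$. For every symmetric law of $\delta$,
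$$\mathbb E\,y(b+\delta)^k=\mathbb E\,\mathcal T_k(\zeta),$$
where $\mathcal T_k$ is the $k$th Chebyshev polynomial.

Let $G$ be the symmetric law on $[-\beta,\beta]$ under which $\zeta$ is uniform on $I=[1,\zeta(\beta)]$. Define a linear functional $\mathcal R$ on polynomials of degree at most $n$ by
$$\mathcal R(\mathcal T_k)=\mathbb E_G\big[y(b+3\varepsilon+\delta)^k-y(b+\delta)^k\big].$$
Then $\mathcal R(1)=0$ and $|\mathcal R(\mathcal T_k)|\le\varepsilon C_1^k$. Here and below, constants depend only on $M$ and $\beta$.

Let $Q_0,\dots,Q_n$ be the orthonormal Legendre polynomials for the uniform law on $I$. We have $|Q_k|\le C_2^k$ on $[-1,\zeta(\beta)]$, so the Chebyshev coefficients of $Q_k$ are at most $2C_2^k$ in absolute value. Therefore $f=\sum_{k\le n}\mathcal R(Q_k)Q_k$ satisfies $\sup_I|f|\le\varepsilon C_3^n$. This is at most $1$ when $n\le c_1\log(1/\varepsilon)$.

Thus $dG_0=(1+f(\zeta))\,dG$ is a symmetric probability law on $[-\beta,\beta]$. For $k\le n$,
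$$\mathbb E_{G_0}\,y(b+\delta)^k=\mathbb E_G\mathcal T_k(\zeta)+\mathcal R(\mathcal T_k)=\mathbb E_G\,y(b+3\varepsilon+\delta)^k.$$
Under $\theta^l$, use $G$ on path $l$ and $G_0$ on all other paths. Assumption 2 holds, and the source data have the same law for every $l$. ∎

### S.4.9 Proof of Theorem 4

Put $k=p-1$ and $\beta'=(1+\beta)/2$. Consider the SK model on $V\setminus\{2\}$ at inverse temperature $b$, and let $\rho$ be the Gibbs expectation of $x_1x_3$. Gaussian integration by parts gives
$$\mathcal F_k'(b)=\frac b2\Big(1-\frac1k\Big)(1-\mathbb E\rho^2).$$
Since $\mathcal F_k(0)=0$ and $\limsup_k\mathcal F_k(\beta')<\beta'^2/4$, there is $c_\beta>0$ such that, for all large $p$, some $b\le\beta'$ has $\mathbb E\rho^2\ge c_\beta$. Let $\Delta$ be this SK interaction, with row $2$ equal to zero. Assumption 3 holds for large $p$.

Let $\theta^*_{12}=\theta^*_{23}=M/2$ be the only target interactions, and put $\tau=\tanh(M/2)$. The law of $\Delta$ is invariant under negating any one row together with its column. Hence $\rho$ is symmetric. For the same reason, under $\mathbb E_\Delta P_{\theta^*+\Delta}$ the spins $x_4,\dots,x_p$ are uniform and independent of the first three. The law of the first three is proportional to
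$$e^{(M/2)(x_1x_2+x_2x_3)}\,\mathbb E\frac{1+\rho x_1x_3}{1+\rho\tau^2}=e^{(M/2)(x_1x_2+x_2x_3)}\,(A_0-A_1x_1x_3),$$
where, by the symmetry of $\rho$,
$$A_0=\mathbb E\frac1{1-\rho^2\tau^4},\qquad A_1=\mathbb E\frac{\rho^2\tau^2}{1-\rho^2\tau^4}.$$
This is the Ising model $\theta'$ that adds to $\theta^*$ the edge $\theta'_{13}=-\operatorname{artanh}(A_1/A_0)$. Finally,
$$c_\beta\,\tau^2(1-\tau^4)\le A_1/A_0\le\tau^2.$$
The lower bound supplies $\alpha_0$. The upper bound gives $|\theta'_{13}|\le M/2$, so $\theta'$ obeys the required degree and $\ell_1$ bounds. ∎
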